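# Log-Determinant divergences between Gaussian measures without regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Rényi divergence of order $0<r<1$ between Gaussian measures $\mathcal N(0,A)$ and $\mathcal N(0,B)$ on a Hilbert space is a series in the eigenvalues of $A$, $B$ and $(1-r)A+rB$, each shifted by a parameter $\gamma>0$. We ask whether $\gamma$ can simply be set to zero. For non-degenerate measures, equivalent or singular, we show that the upper limit of the resulting partial sums is the true divergence. This extends Kakutani's product formula to covariance operators that do not commute. The partial sums need not converge, and for each $B$ we compute their largest oscillation over equivalent pairs. A second way of setting $\gamma=0$ leads to a ratio of three small ball probabilities. For equivalent centered measures, this ratio recovers the divergence in every separable Banach space. On a Hilbert space it also detects singularity, provided that the eigenvalues of $A$ and $B$ are $o(k^{-2})$. Brownian motion shows that $O(k^{-2})$ is not enough.

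## 1 Introduction

The subject of this paper is the role of the regularization parameter in the infinite-dimensional Alpha Log-Determinant (Log-Det) divergences.

On $\mathbb R^n$, the Rényi divergence between $\mathcal N(0,A)$ and $\mathcal N(0,B)$ is a multiple of
$$\log\det[(1-r)A+rB]-(1-r)\log\det A-r\log\det B .$$
For covariance operators on an infinite-dimensional Hilbert space, all three determinants vanish. Minh [11, 12] therefore added $\gamma I$ to each operator, and proved in [12] that for equivalent measures the resulting divergences tend to the true ones as $\gamma\to0^+$. Santoro and Panaretos [16] later showed that the regularized Kullback-Leibler divergence tends to infinity for the singular pairs given by kernel Gaussian embeddings.

It is natural to ask whether the regularization is needed at all. The determinant of a covariance matrix is the product of its eigenvalues. Up to a constant, it is also the inverse square of the Gaussian density at the origin. Both descriptions give a meaning to the expression above at $\gamma=0$, the first through partial products and the second through the probabilities of small balls. *Do they give the true divergence?*

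For partial products, Kakutani's theorem [7] gives a positive answer when one basis diagonalizes $A$ and $B$ and puts both eigenvalue sequences in decreasing order. Otherwise the Feldman-Hájek criterion [5, 6] and the exact formulas of [12] use the operator $B^{-1/2}AB^{-1/2}$, which involves an unbounded inverse and the relative position of the eigenvectors.

For small balls, the known results compare two measures. Bogachev [3] showed that the ratio of the small ball probabilities of two equivalent Gaussian measures has a limit for all measurable seminorms exactly when the relative perturbation of the covariance is trace class. On Hilbert spaces, Li's comparison theorem [9] and its refinements (see [14]) assume that the product of the eigenvalue ratios converges. Equivalence implies neither condition.

**Contributions.** We answer the question under both interpretations.

1. For every pair of non-degenerate centered Gaussian measures on a Hilbert space, the unregularized eigenvalue series gives the Rényi divergence as its upper limit. The same holds for the Kullback-Leibler divergence. Hence three spectra decide between equivalence and singularity, and this remains true with arbitrary means.
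2. For each reference measure, we compute the largest oscillation of the Rényi series over all equivalent centered Gaussian measures. It is zero for geometrically decaying eigenvalues and infinite for Wiener measure.
3. For equivalent centered Gaussian measures on any separable Banach space, a ratio of three small ball probabilities converges and gives the Rényi divergence. No trace class condition is needed.
4. On a Hilbert space, that ratio also detects singularity when both eigenvalue sequences are $o(k^{-2})$. This rate is sharp.

To the best of our knowledge, these statements are new. Summing eigenvalue series along subsequences is familiar from the theory of regularized traces of operators with discrete spectrum, see e.g. [4, 13], and the gaps $g_n$ below are analogues of partial regularized traces.

**Organization.** Section 2 defines the two unregularized expressions and Section 3 states the results. The eigenvalue series is treated in Sections 4 and 5, and the small ball ratio in Sections 6 and 7. Section 8 lists the classical results (F1)–(F5) used in the proofs.

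**Notation.** $\mathcal H$ is a real separable Hilbert space with $\dim\mathcal H=\infty$, and $0<r<1$ is fixed. Unless stated otherwise, $A$ and $B$ are self-adjoint, strictly positive, trace class operators on $\mathcal H$, and
$$C=(1-r)A+rB,\qquad \nu=\mathcal N(0,A),\quad \mu=\mathcal N(0,B),\quad \lambda=\mathcal N(0,C).$$
The eigenvalues of $A,B,C$, in non-increasing order and with multiplicity, are $a_k,b_k,c_k$. We fix an orthonormal basis $\{e_k\}$ with $Ce_k=c_ke_k$, and write $X^{(n)}=(\langle Xe_i,e_j\rangle)_{i,j\le n}$ for an operator $X$. Finally, $\varphi(x)=x-1-\log x\ge0$.

## 2 Main definitions

### 2.1 True and regularized Rényi divergences

With the normalization of $D_{\mathrm R,r}$ used in [12], put
$$D=2r(1-r)D_{\mathrm R,r}(\nu\|\mu)=-2\log\int (d\nu)^r(d\mu)^{1-r}\in[0,\infty].$$
Then $D<\infty$ if $\nu$ and $\mu$ are equivalent, and $D=\infty$ if they are singular. The regularized divergence of [12] can be written in two ways:
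$$2r(1-r)D^\gamma_{\mathrm R,r}(\nu\|\mu)=\sum_{k=1}^\infty\log\frac{c_k+\gamma}{(a_k+\gamma)^{1-r}(b_k+\gamma)^r}
=-2\log\frac{\int w_\gamma\,d\lambda}{(\int w_\gamma\,d\nu)^{1-r}(\int w_\gamma\,d\mu)^r},\tag{1}$$
where $w_\gamma(x)=e^{-\|x\|^2/2\gamma}$. The second equality holds because $\int w_\gamma\,d\nu=\det(I+A/\gamma)^{-1/2}$.

### 2.2 The unregularized expressions

Setting $\gamma=0$ in the series in (1) gives the following.

**Definition 1 (Unregularized Log-Det series).** For $n\in\mathbb N$, let
$$\Delta_n=\sum_{k=1}^n\log\frac{c_k}{a_k^{1-r}b_k^r},\qquad g_n=\sum_{k=1}^n\big[(1-r)a_k+rb_k-c_k\big].$$

By Ky Fan's inequality, $g_n\ge0$. By linearity of the trace, $g_n\to0$.

At $\gamma=0$, the last expression in (1) is formally a ratio of densities at the origin. As in Onsager-Machlup theory, we interpret it through small balls. This needs no Hilbert structure.

**Definition 2 (Small ball ratio).** Let $\nu,\mu$ be centered Gaussian measures on a separable Banach space $\mathcal B$. Let $\lambda$ be the law of $\sqrt{1-r}\,Z_1+\sqrt r\,Z_2$, where $Z_1,Z_2$ are independent with laws $\nu,\mu$. For $s>0$ and $U_s=\{x:\|x\|^2\le s\}$, let
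$$\Phi(s)=-2\log\frac{\lambda(U_s)}{\nu(U_s)^{1-r}\mu(U_s)^r}.$$

The last definition measures the spread of the eigenvalues of $B$ within tight clusters.

**Definition 3 (Cluster dispersion).** For a finite interval $J\subset\mathbb N$, let
$$\sigma(J)=\frac1{b_{\max J}}\min_{\tau\in\mathbb R}\sum_{k\in J}|b_k-\tau|.$$
A sequence of intervals $J_i$ is *narrow* if $\min J_i\to\infty$ and $b_{\min J_i}/b_{\max J_i}\to1$. We define $\theta(B)\in[0,\infty]$ as the supremum of $\limsup_i\sigma(J_i)$ over all narrow sequences.

## 3 Main theorems

**Theorem 1 (Divergences from ordered eigenvalues).** *Whether $\nu$ and $\mu$ are equivalent or singular,*
$$D=\sup_n\Delta_n=\limsup_{n\to\infty}\Delta_n .\tag{2}$$
*Moreover, $D$ is the sum of two series with nonnegative terms:*
$$D=\sum_{k=1}^\infty\Big[(1-r)\varphi\Big(\frac{a_k}{c_k}\Big)+r\varphi\Big(\frac{b_k}{c_k}\Big)\Big]+\sum_{k=1}^\infty g_k\Big(\frac1{c_{k+1}}-\frac1{c_k}\Big).\tag{3}$$
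*If $\{u_k\}$ is an orthonormal basis with $Bu_k=b_ku_k$, then*
$$2D_{\mathrm{KL}}(\nu\|\mu)=\limsup_{n\to\infty}\sum_{k=1}^n\Big[\frac{\langle Au_k,u_k\rangle}{b_k}-1-\log\frac{a_k}{b_k}\Big].\tag{4}$$

**Special case.** For $r=\frac12$, the $c_k$ are the eigenvalues of $\frac12(A+B)$, and (2) reads
$$\int\sqrt{d\nu\,d\mu}=\inf_n\prod_{k=1}^n\Big(\frac{\sqrt{a_kb_k}}{c_k}\Big)^{1/2}.$$
When $c_k=\frac12(a_k+b_k)$, this is Kakutani's formula. In general the factors can exceed $1$.

**Corollary 1 (Feldman-Hájek dichotomy from three spectra).** *Let $m_1,m_2\in\mathcal H$. Let $\tilde c_k$ be the ordered eigenvalues of the covariance operator of the mixture $(1-r)\mathcal N(m_1,A)+r\mathcal N(m_2,B)$. Then $\mathcal N(m_1,A)$ and $\mathcal N(m_2,B)$ are equivalent if and only if*
$$\sup_n\prod_{k=1}^n\frac{\tilde c_k}{a_k^{1-r}b_k^r}<\infty .$$

Thus the principal component variances of two Gaussian populations and of the pooled population decide whether the two can be classified without error.

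The upper limit in (2) cannot always be replaced by a limit.

**Theorem 2 (Exact oscillation of the series).** *Fix $\mu=\mathcal N(0,B)$. As $\nu$ ranges over the centered Gaussian measures equivalent to $\mu$,*
$$\max_\nu\Big(\limsup_{n\to\infty}\Delta_n-\liminf_{n\to\infty}\Delta_n\Big)=r\,\theta(B).$$
*In particular, $\Delta_n\to D$ for every such $\nu$ if and only if $\theta(B)=0$.*

We turn to the small ball ratio.

**Theorem 3 (Small balls of equivalent measures, in any norm).** *Let $\nu,\mu$ be centered Gaussian measures on a separable Banach space. Then $\Phi(s)\le D$ for all $s>0$. If $\nu$ and $\mu$ are equivalent, then $\lim_{s\to0^+}\Phi(s)=D$.*

**Theorem 4 (Small balls detect singularity of smooth measures).** *On $\mathcal H$, assume that $a_k=o(k^{-2})$ and $b_k=o(k^{-2})$. Then, whether $\nu$ and $\mu$ are equivalent or singular,*
$$D=\sup_{s>0}\Phi(s)=\limsup_{s\to0^+}\Phi(s).$$

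**Special case.** Take $r=\frac12$. Under the hypothesis of Theorem 4, independent vectors $Z_1,Z_2$ have equivalent laws $\nu,\mu$ if and only if, for some $\delta>0$ and all $\varepsilon>0$,
$$\mathbb P\big(\|Z_1+Z_2\|\le\sqrt2\,\varepsilon\big)^2\ \ge\ \delta\,\mathbb P(\|Z_1\|\le\varepsilon)\,\mathbb P(\|Z_2\|\le\varepsilon).$$

### 3.1 Examples: sharpness of the hypotheses

**Values of $\theta$.** Suppose that the ratios of consecutive *distinct* eigenvalues of $B$ stay away from $1$. Then $b_k$ is eventually constant on each interval of a narrow sequence, so $\theta(B)=0$, whatever the multiplicities.

Suppose instead that $b_{k+1}/b_k\to1$, as for Wiener measure. Fix $t>0$ and take far-out intervals $J$ with $b_{\min J}/b_{\max J}$ close to $1+t$. They have arbitrarily many eigenvalues in both the top third and the bottom third of their range, so $\sigma(J)$ is unbounded. Letting $t\to0$ gives $\theta(B)=\infty$. Hence $\liminf\Delta_n=-\infty$ for some $\nu$ equivalent to $\mu$.

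**Theorem 4 fails at the rate $k^{-2}$.** Let $B$ be the covariance operator of Brownian motion in $L^2[0,1]$, so that $b_k=\pi^{-2}(k-\frac12)^{-2}$. Let $A=vB$ with $0<v\ne1$. The measures are singular. However, the classical asymptotics $\mu(U_s)\sim4\sqrt{s/\pi}\,e^{-1/(8s)}$ (see [14]) give
$$\lim_{s\to0^+}\Phi(s)=\log\frac{(1-r)v+r}{v^{1-r}}<\infty .$$

**Other norms can miss singularity entirely.** In $C[0,1]$, the laws of Brownian motion $W_t$ and of $W_{t^2}$ are singular, since their quadratic variations differ. Here $\lambda$ is the law of $W_{(1-r)t+rt^2}$. The three supremum norms have the same distribution, so $\Phi\equiv0$.

**Formula (2) requires decay of the eigenvalues.** For compact, strictly positive operators, define $D$ as the limit in (F1). Formula (2) remains true when $c_k=o(1/k)$, by the remark in Section 4. It fails at the rate $1/k$. Take $r=\frac12$ and
$$A=\bigoplus_{k\ge1}\operatorname{diag}(3/k,1/k),\qquad B=\bigoplus_{k\ge1}\operatorname{diag}(1/k,3/k).$$
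Each coordinate contributes $\log(2/\sqrt3)$, so $D=\infty$. On the other hand, $a_k=b_k\sim c_k$, and Stirling's formula gives
$$\Delta_{4N}=\log\frac{2^{4N}(3N)!\,N!}{3^{3N}\,((2N)!)^2}\to\log\frac{\sqrt3}2 .$$
The series therefore converges to a negative number.

## 4 Limiting behavior of the unregularized series

This section proves Theorem 1 and Corollary 1. We need a lemma on sequences and a formula for the Kullback-Leibler divergence.

**Lemma 1.** *Let $c_k>0$ be non-increasing with limit $0$, and let $\psi_k,g_k\ge0$. Put*
$$T_n=\sum_{k\le n}\psi_k+\sum_{k<n}g_k\Big(\frac1{c_{k+1}}-\frac1{c_k}\Big),\qquad T=\lim_nT_n\in[0,\infty].$$

*(i) If $T<\infty$, then $\sum_k\frac{g_k}{c_k}\log\frac{c_k}{c_{k+1}}<\infty$ and $\liminf g_n/c_n=0$.*

*(ii) If $\liminf g_n=0$, then $\sup_n(T_n-g_n/c_n)=\limsup_n(T_n-g_n/c_n)=T$.*

*Proof.* Part (i) follows from $\log x\le x-1$ and $\sum_k\log(c_k/c_{k+1})=\infty$.

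In (ii), the supremum is at most $T$. Suppose that the upper limit is less than $T$. Then there are $M\in\mathbb R$ and $n_0$ such that $T_n-g_n/c_n\le M<T_n$ for $n\ge n_0$. For these $n$,
$$T_{n+1}-M\ \ge\ T_n-M+\frac{g_n}{c_n}\Big(\frac{c_n}{c_{n+1}}-1\Big)\ \ge\ (T_n-M)\frac{c_n}{c_{n+1}} .$$
Thus $c_n(T_n-M)$ is non-decreasing, and
$$g_n\ge c_n(T_n-M)\ge c_{n_0}(T_{n_0}-M)>0 .$$
This contradicts $\liminf g_n=0$. ∎

**Proposition 1.** *Let $A$ and $C$ be any two strictly positive trace class operators, with $Ce_k=c_ke_k$. Put $d_k=\langle Ae_k,e_k\rangle$ and $h_n=\sum_{k\le n}(a_k-d_k)\ge0$. Let $T_n^A$ be the sum in Lemma 1 with $\varphi(a_k/c_k)$ and $h_k$ in place of $\psi_k$ and $g_k$. Then*
$$\sum_{k\le n}\Big[\frac{d_k}{c_k}-1-\log\frac{a_k}{c_k}\Big]=T^A_n-\frac{h_n}{c_n},\tag{5}$$
*and $T^A:=\lim_n T_n^A=2D_{\mathrm{KL}}(\mathcal N(0,A)\|\mathcal N(0,C))$.*

*Proof.* With $h_0=0$, the $k$th term on the left of (5) is $\varphi(a_k/c_k)-(h_k-h_{k-1})/c_k$. Summation by parts gives (5).

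Let $a_k^{(n)}$ be the ordered eigenvalues of $A^{(n)}$. By the min-max principle, $a_k^{(n)}\uparrow a_k$ as $n\to\infty$. By (F1),
$$K_n:=\sum_{k\le n}\Big[\frac{d_k}{c_k}-1-\log\frac{a^{(n)}_k}{c_k}\Big]\ \uparrow\ K:=2D_{\mathrm{KL}}(\mathcal N(0,A)\|\mathcal N(0,C)).$$

We first show that $K\ge T^A$. The numbers $h_k^{(N)}=\sum_{j\le k}(a_j^{(N)}-d_j)$ are nonnegative by (F2), and $h_N^{(N)}=0$. The same summation by parts gives
$$K_N=\sum_{k\le N}\varphi\big(a_k^{(N)}/c_k\big)+\sum_{k<N}h_k^{(N)}\Big(\frac1{c_{k+1}}-\frac1{c_k}\Big).$$
Fatou's lemma yields $K\ge T^A$.

For the converse, assume $T^A<\infty$. Then $a_n/c_n\to1$, so by Lemma 1(i), $h_n/a_n\to0$ along a subsequence. Since $\sum_{k\le n}(a_k-a_k^{(n)})=h_n$,
$$\prod_{k\le n}\frac{a_k^{(n)}}{a_k}\ \ge\ 1-\sum_{k\le n}\frac{a_k-a_k^{(n)}}{a_k}\ \ge\ 1-\frac{h_n}{a_n}.$$
Together with (5), this gives $K_n\le T_n^A-\log(1-h_n/a_n)$ for large $n$ in the subsequence. Hence $K\le T^A$. ∎

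**Proof of Theorem 1.** Apply Proposition 1 to the pairs $(A,C)$ and $(B,C)$, and average with the weights $1-r$ and $r$. The diagonal entries average to $c_k$. Therefore the $h_n$ average to $g_n$, the left sides of (5) average to $\Delta_n$, and the $K_n$ average to the quantity $D^{(n)}$ of (F1). With $T_n=(1-r)T_n^A+rT_n^B$, we obtain
$$\Delta_n=T_n-\frac{g_n}{c_n},\qquad T_n\uparrow D .\tag{6}$$
This proves (3). Since $g_n\to0$, Lemma 1(ii) gives (2).

For (4), apply Proposition 1 with $B$ in place of $C$. Here $h_n\to\operatorname{tr}A-\operatorname{tr}A=0$, so Lemma 1(ii) applies again. ∎

**Remark.** The proof of (2) uses the trace class property only to obtain $\liminf g_n=0$. Apply Ky Fan's inequality to $C$ on a $2n$-dimensional subspace containing the first $n$ eigenvectors of both $A$ and $B$. This gives $g_n\le\sum_{k=n+1}^{2n}c_k\le nc_n$, so $c_k=o(1/k)$ is sufficient.

**Proof of Corollary 1.** Let $m=m_1-m_2$. The mixture has covariance $C+r(1-r)\,m\otimes m$. Thus $\tilde c_k\ge c_k$, and the determinant formula for rank-one perturbations gives
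$$\prod_k\frac{\tilde c_k+\gamma}{c_k+\gamma}=1+r(1-r)\langle m,(C+\gamma I)^{-1}m\rangle .$$
Let $\gamma\to0^+$. By monotone convergence, the nonnegative series $\sum_k\log(\tilde c_k/c_k)$ is finite exactly when $m\in\operatorname{Im}(C^{1/2})$.

Since $\limsup\Delta_n=D\ge0$, the products in the corollary are bounded exactly when $D<\infty$ and $m\in\operatorname{Im}(C^{1/2})$. If $D<\infty$, then $C$ lies between two positive multiples of $B$, so $\operatorname{Im}(C^{1/2})=\operatorname{Im}(B^{1/2})$. These are the conditions in (F3). ∎

## 5 Oscillation of the unregularized series

This section proves Theorem 2. If $\nu$ is equivalent to $\mu$, then (3) gives $b_k/c_k\to1$. By (2) and (6),
$$\limsup\Delta_n-\liminf\Delta_n=\limsup g_n/c_n .$$
The upper bound for this quantity rests on the following inequality.

**Lemma 2.** *Let $p<n<q$ and $J=\{p+1,\dots,q\}$. Then $g_n\le g_p+g_q+r\,b_q\,\sigma(J)$.*

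*Proof.* Let $\mathcal K=\{1,\dots,p\}\cup\{n+1,\dots,q\}$. By the Lidskii-Wielandt inequality (F2),
$$g_n-g_p-g_q=\sum_{k\in\mathcal K}\big[c_k-(1-r)a_k-rb_k\big]\le r\Big(\sum_{k=p+1}^{p+q-n}b_k-\sum_{k=n+1}^qb_k\Big).$$
The last two sums run over subsets of $J$ of equal size. After cancelling common terms, we see that their difference is at most $\sum_{k\in J}|b_k-\tau|$ for every $\tau$. ∎

**Proof of Theorem 2.** *Upper bound.* Assume $\theta(B)<\infty$ and fix $\varepsilon>0$. Call $k$ *good* if $g_k/c_k\le\varepsilon$, and *bad* otherwise. By Lemma 1(i), there are infinitely many good indices. We may assume that there are also infinitely many bad ones.

Let $n\to\infty$ through the bad indices, and let $p<n<q$ be the nearest good indices. Then $p\to\infty$. All indices strictly between $p$ and $q$ are bad, so by Lemma 1(i),
$$\log\frac{c_{p+1}}{c_q}\le\frac1\varepsilon\sum_{k>p}\frac{g_k}{c_k}\log\frac{c_k}{c_{k+1}}\to0 .$$
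Hence the intervals $\{p+1,\dots,q\}$ form a narrow sequence, and $c_{p+1}\sim c_n\sim c_q\sim b_q$. We have $g_q\le\varepsilon c_q$. The convergence of (3) also gives
$$\frac{g_p}{c_{p+1}}=\frac{g_p}{c_p}+g_p\Big(\frac1{c_{p+1}}-\frac1{c_p}\Big)\le\varepsilon+o(1).$$
Lemma 2 now yields $\limsup g_n/c_n\le2\varepsilon+r\theta(B)$. Let $\varepsilon\to0$.

*Attainment.* Assume $\theta(B)>0$. By a diagonal argument, there is a narrow sequence with $\sigma(J_i)\to\theta(B)$. Put $t_i=b_{\min J_i}/b_{\max J_i}-1$, so that $t_i\to0$.

Deleting the smallest index of $J_i$ lowers $\sigma(J_i)$ by at most $t_i$. By repeated deletion, keeping the numbers $t_i$ fixed, we can arrange that $\sigma(J_i)\le t_i^{-1/2}$ while still $\sigma(J_i)\to\theta(B)$. After passing to a subsequence, the $J_i$ are disjoint, $t_i<1-r$, and $\sum_it_i\sigma(J_i)<\infty$.

Let $\tau_i$ be a median of $(b_k)_{k\in J_i}$. With $Bu_k=b_ku_k$, define $Au_k=\alpha_ku_k$ by
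$$\alpha_k=\frac{\tau_i-rb_k}{1-r}\quad\text{for }k\in J_i,\qquad \alpha_k=b_k\quad\text{for }k\notin\textstyle\bigcup_iJ_i .$$
On $J_i$ we have $\alpha_k/b_k-1=(\tau_i-b_k)/((1-r)b_k)$. Therefore $\alpha_k>0$ and
$$\sum_k(\alpha_k/b_k-1)^2\le(1-r)^{-2}\sum_it_i\sigma(J_i)<\infty .$$
So $\nu$ is equivalent to $\mu$. The diagonal entries of $C$ equal $\tau_i$ on $J_i$ and $b_k$ elsewhere. They are already in non-increasing order, so $g_n=(1-r)\sum_{k\le n}(a_k-\alpha_k)$.

Write $J_i=\{p+1,\dots,q\}$, $\ell=\lfloor(q-p)/2\rfloor$ and $n=p+\ell$. The sum of the $n$ largest eigenvalues of $A$ is at least $\sum_{k\le p}\alpha_k+\sum_{j\le \ell}\alpha_{q+1-j}$. Hence
$$g_n\ge(1-r)\sum_{j=1}^\ell(\alpha_{q+1-j}-\alpha_{p+j})=r\sum_{j=1}^\ell(b_{p+j}-b_{q+1-j})=r\,b_q\,\sigma(J_i).$$
Since $c_n=\tau_i\le(1+t_i)b_q$, we get $\limsup g_n/c_n\ge r\theta(B)$. ∎

## 6 Limiting behavior of the small ball ratio for equivalent measures

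This section proves Theorem 3. We begin with a fact of a type that is standard in Onsager-Machlup theory, cf. [2, 3].

**Lemma 3.** *Let $\xi$ belong to the closure of $\mathcal B^*$ in $L^2(\lambda)$. Then $\mathbb E_\lambda[\xi^2\mid U_s]\le\mathbb E_\lambda\xi^2$ for all $s>0$, and $\mathbb E_\lambda[\xi^2\mid U_s]\to0$ as $s\to0^+$.*

*Proof.* For $\xi\in\mathcal B^*$, the Khatri-Šidák inequality (F4) gives $\lambda(|\xi|>t\mid U_s)\le\lambda(|\xi|>t)$. This implies the bound, which passes to the closure because $\lambda(U_s)>0$. Consequently, for every $f\in\mathcal B^*$,
$$\mathbb E_\lambda[\xi^2\mid U_s]^{1/2}\le\|\xi-f\|_{L^2(\lambda)}+\|f\|\sqrt s .$$
Let $s\to0^+$, and then let $f\to\xi$. ∎

**Proof of Theorem 3.** If the measures are singular, then $D=\infty$ and there is nothing to prove. Assume that they are equivalent.

*Upper bound.* Choose $f_i\in\mathcal B^*$ with $\|x\|=\sup_i|f_i(x)|$. The images of $\nu$ and $\mu$ under $(f_1,\dots,f_n)$ are equivalent, so they have a common support $E\subset\mathbb R^n$. Let $\Sigma_0,\Sigma_1$ be their covariances on the subspace $E$, and put $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. The image of $\lambda$ is $\mathcal N(0,\Sigma_r)$. Let $\Omega=E\cap[-\sqrt s,\sqrt s]^n$.

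The function
$$(t,x)\mapsto\langle x,\Sigma_t^{-1}x\rangle=\sup_{y\in E}\big[2\langle x,y\rangle-\langle y,\Sigma_ty\rangle\big]$$
is convex on $[0,1]\times E$. By Prékopa's theorem (F4), the function $t\mapsto(\det\Sigma_t)^{1/2}\,\mathcal N(0,\Sigma_t)(\Omega)$ is log-concave. Hence
$$-2\log\frac{\mathcal N(0,\Sigma_r)(\Omega)}{\mathcal N(0,\Sigma_0)(\Omega)^{1-r}\,\mathcal N(0,\Sigma_1)(\Omega)^r}\le\log\frac{\det\Sigma_r}{(\det\Sigma_0)^{1-r}(\det\Sigma_1)^r}\le D,$$
where the last step is (F1). Letting $n\to\infty$ gives $\Phi(s)\le D$.

*Lower bound.* Take $\xi_k$ and $\alpha_k$ as in (F3). The covariance form of $\lambda$ is diagonal in the same basis, with entries $\beta_k=(1-r)\alpha_k+r$. So $\lambda$ is equivalent to $\mu$, and the norms of $L^2(\lambda)$ and $L^2(\mu)$ are equivalent on $\mathcal B^*$. By (F1), $D=\sum_k\log(\beta_k/\alpha_k^{1-r})$. The density formula in (F3) gives
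$$\Big(\frac{d\nu}{d\lambda}\Big)^{1-r}\Big(\frac{d\mu}{d\lambda}\Big)^r=\exp\Big(\frac D2-\frac12\sum_k\omega_k\xi_k^2\Big),$$
where
$$\omega_k=\frac{1-r}{\alpha_k}+r-\frac1{\beta_k}=\frac{r(1-r)(\alpha_k-1)^2}{\alpha_k\beta_k}.$$
The $\omega_k$ are nonnegative and summable, even when the $\alpha_k-1$ are only square summable.

Integrate over $U_s$ against $\lambda$. Hölder's inequality on the left and Jensen's inequality on the right give
$$\Phi(s)\ge D-\sum_k\omega_k\,\mathbb E_\lambda[\xi_k^2\mid U_s].$$
The sum tends to $0$ by Lemma 3 and dominated convergence. ∎

## 7 Limiting behavior of the small ball ratio for singular measures

This section proves Theorem 4. For $X\in\{A,B,C\}$ with eigenvalues $x_k$, put
$$L_X(\gamma)=\sum_k\log\Big(1+\frac{x_k}\gamma\Big),\qquad N_X(\gamma)=\sum_k\frac{x_k}{x_k+\gamma},\qquad V_X(\gamma)=\sum_k\Big(\frac{x_k}{x_k+\gamma}\Big)^2 .$$
These functions are decreasing, and
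$$V_X\le N_X\le L_X,\qquad -\gamma L_X'=N_X,\qquad -\gamma N_X'=N_X-V_X .$$
Consider the curve
$$R=L_X(\gamma)-N_X(\gamma),\qquad s=\gamma N_X(\gamma),\qquad 0<\gamma<\infty .\tag{7}$$
Along it, $dR/d\gamma=-V_X/\gamma$ and $ds/d\gamma=V_X$. It is therefore the graph of a decreasing convex bijection $s_X:(0,\infty)\to(0,\operatorname{tr}X)$. We write $R_X$ for the inverse of $s_X$, and $\gamma_X(R)$ for the parameter at $R$. Then
$$s_X'(R)=-\gamma_X(R),\qquad s_X(R)=\max_{\gamma>0}\gamma\,[L_X(\gamma)-R].\tag{8}$$

The three measures select different values of $\gamma$ at the same $R$. This brings in the Alpha Log-Det divergence of [11] with *unequal* regularization parameters. Up to a constant factor and a term depending only on those parameters, it is the bracket in (9) below.

**Lemma 4.** *The function $\Gamma=s_C-(1-r)s_A-rs_B$ is nonnegative. If $R_j\to\infty$ and $\gamma_A(R_j)/\gamma_B(R_j)\to1$, then*
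$$\liminf_j\frac{\Gamma(R_j)}{\gamma_A(R_j)}\ge D .$$

*Proof.* Fix $R$. Put $\bar\gamma=(1-r)\gamma_A+r\gamma_B$ and $\beta=(1-r)\gamma_A/\bar\gamma$. Testing the maximum in (8) for $C$ at $\bar\gamma$ gives
$$\Gamma(R)\ge\bar\gamma\,\big[L_C(\bar\gamma)-\beta L_A(\gamma_A)-(1-\beta)L_B(\gamma_B)\big].\tag{9}$$
By trace norm continuity of the Fredholm determinant, the bracket is the limit as $n\to\infty$ of
$$\delta_n=\log\frac{\det(I+C^{(n)}/\bar\gamma)}{\det(I+A^{(n)}/\gamma_A)^\beta\,\det(I+B^{(n)}/\gamma_B)^{1-\beta}} .$$
Observe that $I+C/\bar\gamma=\beta(I+A/\gamma_A)+(1-\beta)(I+B/\gamma_B)$. Hence $\delta_n$ is a fixed positive multiple of the Rényi divergence of order $1-\beta$ between the $n$-dimensional marginals of two Gaussian sequences. By (F1), it is nonnegative and non-decreasing in $n$. So $\Gamma(R)\ge\bar\gamma\delta_n\ge0$ for every $n$.

Along $R_j$, the parameters $\gamma_A,\gamma_B,\bar\gamma$ tend to $0$, their ratios tend to $1$, and $\beta\to1-r$. For fixed $n$, this gives $\delta_n\to D^{(n)}$. Finally let $n\to\infty$. ∎

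**Proof of Theorem 4.** By Theorem 3, it suffices to show that if $\Phi$ is bounded above near $0$, then $D<\infty$. Assume that $\Phi$ is so bounded.

*Step 1: choice of scales.* Weyl's inequality $c_{2k-1}\le(1-r)a_k+rb_k$ gives $c_k=o(k^{-2})$. For every $\eta>0$, comparison with an integral gives
$$\sum_k\log\Big(1+\frac{\eta^2}{k^2\gamma}\Big)\le\frac{\pi\eta}{\sqrt\gamma}.$$
Finitely many eigenvalues contribute only $O(\log(1/\gamma))$ to $L_X$. Thus $\sqrt\gamma\,L_X(\gamma)\to0$ as $\gamma\to0$, for all three operators. By (7),
$$sR_X(s)\le\gamma L_X(\gamma)^2\to0\qquad(s\to0^+).\tag{10}$$

We now use the device of Pólya peaks. The function $\sqrt\gamma N_C(\gamma)$ is positive and continuous, and it tends to $0$ at $0$. Maximizing it over intervals $(0,\delta]$ gives a sequence of values $\gamma_0\to0$ such that
$$\sqrt\gamma\,N_C(\gamma)\le\sqrt{\gamma_0}\,N_C(\gamma_0)\qquad(0<\gamma\le\gamma_0).\tag{11}$$
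Put $N_0=N_C(\gamma_0)$, $s_0=\gamma_0N_0$ and $R_0=R_C(s_0)$. Along the sequence, $s_0\to0$ and $N_0,R_0\to\infty$. By (11), the derivative of $\sqrt\gamma N_C$ at $\gamma_0$ is nonnegative. This says that $V_C(\gamma_0)\ge N_0/2$.

*Step 2: removing the prefactors in (F5).* Let $0<s\le s_0$. For each $X$, let $\gamma$ solve $\gamma N_X(\gamma)=s$.

For $X=C$, we have $\gamma\le\gamma_0$, so $V_C(\gamma)\ge N_0/2$.

For $X=A$ or $B$, put $\kappa=1/\min(r,1-r)$. Then $x_k\le\kappa c_k$, so $N_X\le\kappa N_C$. If $\gamma\le\gamma_0$, then (11) gives $s\le\kappa s_0\sqrt{\gamma/\gamma_0}$. The same inequality is trivial if $\gamma>\gamma_0$. Consequently,
$$V_X(\gamma)\le s/\gamma\le\kappa^2N_0s_0/s .$$

Put $\Psi=R_C-(1-r)R_A-rR_B$. By (F5) and the bound on $\Phi$,
$$\Psi(s)\le M_1+\log(s_0/s)\qquad(0<s\le s_0),$$
for all sufficiently small $\gamma_0$ in the sequence, with $M_1\ge0$ independent of $\gamma_0$. With $M=M_1+1$, it follows that
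$$\int_{s_1}^u\Psi(s)\,ds\le Ms_0\qquad(0<s_1<u\le s_0).\tag{12}$$

*Step 3: passing to a nonnegative integrand.* The function $\Psi$ need not be nonnegative. Define instead
$$G_u(R)=\min(s_C(R),u)-(1-r)\min(s_A(R),u)-r\min(s_B(R),u).$$
Since $\Gamma\ge0$ and $\min(\cdot,u)$ is concave and non-decreasing, we have $0\le G_u\le u$.

Let $R_1=\max_XR_X(s_1)$. Computing the area of $\{(R,s):s_1<s<u,\ s<s_X(R)\}$ in two ways gives
$$\int_{s_1}^uR_X(s)\,ds=\int_0^{R_1}\big[\min(s_X(R),u)-\min(s_X(R),s_1)\big]\,dR .$$
Hence $\int_{s_1}^u\Psi\,ds=\int_0^{R_1}(G_u-G_{s_1})\,dR$. By (12), $\int_0^{R_1}G_u\,dR\le Ms_0+s_1R_1$. Let $s_1\to0$ and use (10) to obtain
$$\int_0^\infty G_u(R)\,dR\le Ms_0\qquad(0<u\le s_0).\tag{13}$$

*Step 4: rescaling.* For $0\le t\le1$, put $f_X(t)=s_X(R_0+N_0t)/s_0$. These functions are convex and decreasing, with
$$f_X'(t)=-\gamma_X(R_0+N_0t)/\gamma_0 .$$
We have $f_C(0)=1$ and $f_C'(0)=-1$, so $1-t\le f_C(t)\le1$. Inequality (11) says that $f_C^2\le-f_C'$. Therefore
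$$(1-t)^2\le-f_C'(t)\le1 .\tag{14}$$
Also $0\le f_A,f_B\le\kappa$, because $\Gamma\ge0$. Along a subsequence of the $\gamma_0$, the three functions thus converge locally uniformly on $(0,1)$ to convex functions $F_A,F_B,F_C$. By (14), $0<F_C<1$ on $(0,1)$.

Fix $0<v\le1$. Take $u=vs_0$ in (13), substitute $R=R_0+N_0t$, and divide by $N_0s_0$. This gives
$$\int_0^1\big[\min(f_C,v)-(1-r)\min(f_A,v)-r\min(f_B,v)\big]\,dt\le M/N_0\to0 .$$
The integrand is nonnegative and its limit is continuous. So for all $0<t<1$ and $0<v\le1$,
$$\min(F_C(t),v)=(1-r)\min(F_A(t),v)+r\min(F_B(t),v).$$
The choice $v=F_C(t)$ shows that $F_A\ge F_C$ and $F_B\ge F_C$. Since also $F_C\ge(1-r)F_A+rF_B$, the three limits coincide. Call the common limit $F$.

*Step 5: conclusion.* On $[\frac14,\frac12]$, the three functions $f_X$ are eventually less than $1$. Then $G_{s_0}=\Gamma$ at the corresponding values of $R$. Since $s_0=\gamma_0N_0$, (13) gives
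$$\int_{1/4}^{1/2}\frac{\Gamma(R_0+N_0t)}{\gamma_0}\,dt\le M .\tag{15}$$

Derivatives of convergent convex functions converge wherever the limit is differentiable. Hence, for almost every $t\in[\frac14,\frac12]$, both $\gamma_A(R_0+N_0t)/\gamma_0$ and $\gamma_B(R_0+N_0t)/\gamma_0$ tend to $-F'(t)$. By (14), this number lies in $[\frac14,1]$.

By Lemma 4, the integrand in (15) therefore has lower limit at least $D/4$ almost everywhere. Fatou's lemma gives $D\le16M<\infty$. ∎

## 8 Miscellaneous technical results

The following known results were used above.

**(F1) Finite-dimensional approximation** [19]. Rényi and Kullback-Leibler divergences do not increase under measurable maps. Along an increasing sequence of $\sigma$-algebras, they increase to their values on the generated $\sigma$-algebra. In particular, by the formulas for Gaussian measures on $\mathbb R^n$,
$$D^{(n)}:=\log\frac{\det C^{(n)}}{(\det A^{(n)})^{1-r}(\det B^{(n)})^r}\ \uparrow\ D,$$
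$$\operatorname{tr}\big[(C^{(n)})^{-1}A^{(n)}\big]-n-\log\frac{\det A^{(n)}}{\det C^{(n)}}\ \uparrow\ 2D_{\mathrm{KL}}(\mathcal N(0,A)\|\mathcal N(0,C)).$$

**(F2) Eigenvalue inequalities** [1, Chapter III]. Let $X,Y$ be positive compact operators, and let $x_k,y_k,z_k$ be the ordered eigenvalues of $X,Y,X+Y$. Ky Fan's inequality states that $\operatorname{tr}(PX)\le\sum_{k\le n}x_k$ for every orthogonal projection $P$ of rank $n$. The Lidskii-Wielandt inequality states that, for finite $\mathcal K\subset\mathbb N$,
$$\sum_{k\in\mathcal K}z_k\le\sum_{k\in\mathcal K}x_k+\sum_{k\le|\mathcal K|}y_k .$$
Both extend from matrices by compressing to $N$ coordinates and letting $N\to\infty$.

**(F3) The Feldman-Hájek theorem** [5, 6], [2, Section 6.4]. Two Gaussian measures on $\mathcal B$ are either equivalent or singular. Centered measures $\nu,\mu$ are equivalent exactly when the closure of $\mathcal B^*$ in $L^2(\mu)$ has an orthonormal basis $\{\xi_k\}$ in which the covariance form of $\nu$ is diagonal, with entries $\alpha_k>0$ satisfying $\sum_k(\alpha_k-1)^2<\infty$. In that case
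$$\frac{d\nu}{d\mu}=\prod_k\alpha_k^{-1/2}\exp\Big[\tfrac12(1-\alpha_k^{-1})\xi_k^2\Big]\quad\text{almost everywhere}.$$
On $\mathcal H$, the measures $\mathcal N(m_1,A)$ and $\mathcal N(m_2,B)$ are equivalent exactly when the centered measures are equivalent and $m_1-m_2\in\operatorname{Im}(B^{1/2})$.

**(F4) Convexity inequalities.** Prékopa's theorem [15] states that marginals of a log-concave function on a Euclidean space are log-concave. The Khatri-Šidák inequality [8, 17] states that
$$\lambda(U\cap\{|f|\le t\})\ge\lambda(U)\,\lambda(|f|\le t)$$
for a centered Gaussian measure $\lambda$ on $\mathcal B$, a closed symmetric convex set $U$, and $f\in\mathcal B^*$.

**(F5) Sytaya's theorem** [18], see also [10, Section 6]. Let $X$ be a positive trace class operator of infinite rank on $\mathcal H$. In the notation of Section 7, let $\gamma$ be determined by $\gamma N_X(\gamma)=s$. Then
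$$-2\log\mathcal N(0,X)(U_s)=R_X(s)+\log\big(\pi V_X(\gamma)\big)+o(1)\qquad(s\to0^+),$$
where $R_X(s)=L_X(\gamma)-s/\gamma$.
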